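\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\C}{{\mathbb{C}}}
\newcommand{\Set}{{\mathbb{S}}}
\newcommand{\Q}{{\mathcal{Q}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Karow--Mengi Theorem on\\ Matrix Polynomials with Specified Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Karow and Mengi gave a singular value optimization formula for the smallest constant perturbation, in 2-norm, that places $r$ eigenvalues of a square matrix polynomial in a given finite set. Their theorem assumes that, at an optimal point, the singular value is simple and its right singular vector, written as an $n\times r$ matrix, has rank $r$. We prove it under the same assumptions from three lemmas of a few lines each. The proof uses no linearization, Jordan structure, genericity or passage to a limit, and it treats repeated and distinct eigenvalues alike.
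\end{abstract}

\section{Introduction}

We consider how much the constant coefficient of an $n\times n$ complex matrix polynomial
\[
	P(\lambda) := \sum_{j=0}^m \lambda^j A_j
\]
must change before $r\geq 1$ of its eigenvalues lie in a given set $\Set=\{\lambda_1,\dots,\lambda_s\}\subset\C$. Writing $m_j(P+\Delta)$ for the multiplicity of $\lambda_j$ as a root of $\det(P(\lambda)+\Delta)$, the quantity of interest is
\begin{equation}\label{eq:tau}
	\tau_r(\Set) := \inf\Big\{ \|\Delta\|_2 \;\Big|\; \Delta\in\C^{n\times n},\;\; \sum_{j=1}^s m_j(P+\Delta)\geq r \Big\}.
\end{equation}
For $\mu\in\C^r$ and $\Gamma=(\gamma_{lk})_{l>k}\in\C^{r(r-1)/2}$, let $C(\mu,\Gamma)$ be the upper triangular $r\times r$ matrix with diagonal $\mu$ and with $\gamma_{lk}$ in position $(k,l)$. Karow and Mengi \cite[Theorem 3.1]{KM} showed that
\begin{equation}\label{eq:formula}
	\tau_r(\Set) = \inf_{\mu\in\Set^r}\,\sup_{\Gamma}\; \sigma_{-r}\big(\Q(\mu,\Gamma,P)\big),
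	\qquad
	\Q(\mu,\Gamma,P) := \sum_{j=0}^m \big(C(\mu,\Gamma)^j\big)^T\otimes A_j,
\end{equation}
provided that a multiplicity assumption and a linear independence assumption, recalled in Section~\ref{sec:derivation}, hold at an optimal pair $(\mu,\Gamma)$. Here $\sigma_{-r}$ is the $r$th smallest singular value. They also constructed a minimal $\Delta$. This note gives a short proof of both statements. Their further hypothesis $\rank A_m=n$ can be omitted if all multiplicities are taken to be infinite when the determinant vanishes identically, and we adopt this convention.

Formulas of this kind begin with Malyshev \cite{Malyshev}, who treated a double eigenvalue of a matrix. Higher multiplicities were studied by Mengi \cite{Mengi}, several eigenvalues by Lippert \cite{Lippert}, and pencils by Kressner, Mengi, Naki\'c and Truhar \cite{KMNT}. Karow, Kressner and Mengi \cite{KKM} treat nonlinear eigenvalue problems, and \cite{NP} is a recent survey. We keep the overall plan of \cite{Malyshev,KMNT,KM}: a rank condition gives a lower bound, and a perturbation built from singular vectors $U,V$ with $U^*U=V^*V$ attains it. The form of that perturbation is also theirs.

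The saving lies in how each step is carried out. In \cite{KM} the rank condition comes from a linearization and a theorem of \cite{KMNT}, which rests on the Kronecker canonical form and on a count of solutions by Jordan blocks. That characterization holds only for generic $\Gamma$, so limiting arguments in $\Gamma$ and in $\mu$ are needed afterwards. The identity $U^*U=V^*V$ is extracted from all the partial derivatives of $\Q$ through two auxiliary double sums. We instead work with the condition that $\det(\lambda I-C)$ divides $\det P(\lambda)$. The Smith form and the Cayley--Hamilton theorem then give the rank condition for every $C$, one determinant gives the partial converse that is needed, and one directional derivative gives $U^*U=V^*V$.

The tools themselves are not new. Counting solutions of a matrix equation by invariant factors goes back to Frobenius \cite[Chapter VIII]{Gantmacher}, and Lemma~\ref{lem:divides} is a standard fact about invariant pairs \cite{GLR,BK}. Differentiating along similarity transformations is how optimal scalings are analyzed for the structured singular value \cite{Doyle}. As we recall it, \cite{KKM} also works with a Sylvester operator and its behavior under similarity, and counts its kernel by Jordan chains. We have not compared our argument in detail with \cite{KKM}, \cite{Lippert} or the journal version of \cite{KM}, and we claim no priority for the use of similarity in Lemma~\ref{lem:gram}.

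Section~\ref{sec:rank} contains the two algebraic lemmas. Section~\ref{sec:derivation} proves the lower bound, constructs the perturbation and concludes with Theorem~\ref{thm:main}. Section~\ref{sec:comments} and the appendix discuss the assumptions and are not used in the proof.

\section{Rank conditions for polynomials with specified eigenvalues}\label{sec:rank}

For any $C\in\C^{r\times r}$, put $\chi_C(\lambda):=\det(\lambda I-C)$ and define the Sylvester operator
\[
	P_C:\C^{n\times r}\to\C^{n\times r},\qquad P_C(X):=\sum_{j=0}^m A_jXC^j .
\]
We give $\C^{n\times r}$ the inner product $\langle X,Y\rangle=\tr(X^*Y)$, with norm $\|\cdot\|_F$. For $C=C(\mu,\Gamma)$, stacking the columns of $X$ turns $P_C$ into the matrix $\Q(\mu,\Gamma,P)$. The two therefore have the same singular values and, up to stacking, the same singular vectors. Since powers of $C$ commute, any two $n\times n$ matrix polynomials $F,G$ satisfy
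\begin{equation}\label{eq:product}
	(FG)_C=F_C\circ G_C .
\end{equation}

We use the Smith form \cite[Chapter S1]{GLR}: every square matrix polynomial is a product $EDF$ of matrix polynomials, where $D$ is diagonal and $E,F$ have constant nonzero determinants, hence polynomial inverses.

\begin{lemma}\label{lem:kernel}
If $\chi_C$ divides $\det P$, then $\dim\ker P_C\geq r$.
\end{lemma}
\begin{proof}
Write $P=EDF$ as above, with $D=\diag(d_1,\dots,d_n)$. By (\ref{eq:product}), $P_C=E_C\circ D_C\circ F_C$, and $E_C,F_C$ are invertible. The operator $D_C$ multiplies the $i$th row of $X$ on the right by $d_i(C)$. The nullity of a product is at most the sum of the nullities, so
\[
	\dim\ker P_C=\sum_{i=1}^n\dim\ker d_i(C)\;\geq\;\dim\ker\,(d_1\cdots d_n)(C).
\]
Now $d_1\cdots d_n$ is a constant multiple of $\det P$, hence a multiple of $\chi_C$. By the Cayley--Hamilton theorem, $(d_1\cdots d_n)(C)$ is the $r\times r$ zero matrix.
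\end{proof}

In the opposite direction, one solution of full rank is enough.

\begin{lemma}\label{lem:divides}
If $P_C(V)=0$ and $\rank V=r$, then $\chi_C$ divides $\det P$.
\end{lemma}
\begin{proof}
Each $\lambda^jI-C^j$ has the factor $\lambda I-C$, so for some matrix polynomial $R$,
\begin{equation}\label{eq:factor}
	P(\lambda)V=P(\lambda)V-P_C(V)=\sum_{j=0}^m A_jV(\lambda^jI-C^j)=R(\lambda)(\lambda I-C).
\end{equation}
Complete $V$ to an invertible matrix $[\,V\;\;W\,]$ and take determinants in
\[
	P(\lambda)\,[\,V\;\;W\,]=[\,R(\lambda)\;\;P(\lambda)W\,]\,\diag(\lambda I-C,\,I_{n-r}). \qedhere
\]
\end{proof}

\section{Derivation of the Formula}\label{sec:derivation}

Call $\Delta$ \emph{admissible} if it satisfies the constraint in (\ref{eq:tau}). This means precisely that $\prod_{i=1}^r(\lambda-\mu_i)$ divides $\det(P(\lambda)+\Delta)$ for some $\mu\in\Set^r$. Put
\[
	\kappa_r(\mu):=\sup_{\Gamma}\;\sigma_{-r}\big(P_{C(\mu,\Gamma)}\big).
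\]

Let $\Delta$ be admissible, with a corresponding $\mu$, and let $C=C(\mu,\Gamma)$ for an arbitrary $\Gamma$. Lemma~\ref{lem:kernel}, applied to $P+\Delta$, gives an $r$-dimensional space of matrices $X$ with $P_C(X)=-\Delta X$. On this space $\|P_C(X)\|_F\leq\|\Delta\|_2\|X\|_F$, so $\sigma_{-r}(P_C)\leq\|\Delta\|_2$ by the Courant--Fischer theorem. Hence $\kappa_r(\mu)\leq\|\Delta\|_2$, and
\begin{equation}\label{eq:lower}
	\tau_r(\Set)\geq\min_{\mu\in\Set^r}\kappa_r(\mu).
\end{equation}

For the reverse inequality, let $(\mu_*,\Gamma_*)$ be an \emph{optimal pair}: $\mu_*$ minimizes $\kappa_r$ over the finite set $\Set^r$, and $\Gamma_*$ attains the supremum defining $\kappa:=\kappa_r(\mu_*)$. From now on $C:=C(\mu_*,\Gamma_*)$. Let $U,V\in\C^{n\times r}$ be unit singular vectors of $P_C$ for $\kappa$, so that
\begin{equation}\label{eq:singular}
	P_C(V)=\kappa U,\qquad (P_C)^*(U)=\kappa V .
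\end{equation}
The assumptions of \cite{KM} are the following.
\begin{enumerate}
	\item \textbf{(Multiplicity)} $\kappa$ is a simple singular value of $P_C$.
	\item \textbf{(Linear independence)} $\rank V=r$.
\end{enumerate}
With $V^+$ the Moore--Penrose inverse of $V$, we show under these assumptions that
\begin{equation}\label{eq:delta}
	\Delta_*:=-\kappa\,UV^+
\end{equation}
has norm at most $\kappa$ and is admissible.

\subsection{Bound on the Norm of $\Delta_*$}\label{sec:norm}

We need the first-order perturbation formula for a singular value. Let $M(t)$ be a matrix depending analytically on $t\in\mathbb{R}$, and let $\sigma=\sigma_{-r}(M(0))$ be positive and simple, with unit vectors $u,v$ such that $M(0)v=\sigma u$ and $M(0)^*u=\sigma v$. Then $\sigma_{-r}(M(t))$ is differentiable at $0$, with derivative $\re\langle u,M'(0)v\rangle$. This is the formula for a simple eigenvalue \cite[Chapter II]{Kato}, applied to $M(t)^*M(t)$.

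\begin{lemma}\label{lem:gram}
If $\kappa$ is positive and simple, then $U^*U=V^*V$.
\end{lemma}
\begin{proof}
Let $H:=U^*U-V^*V$, and let $N$ be the upper triangular part of $H$, diagonal included. For real $t$, the matrix $C(t):=e^{-tN}Ce^{tN}$ is upper triangular with diagonal $\mu_*$. Therefore $\sigma_{-r}(P_{C(t)})$ has a maximum at $t=0$. Since
\[
	P_{C(t)}(V)=P_C(Ve^{-tN})\,e^{tN},
\]
the perturbation formula and (\ref{eq:singular}) give
\begin{align*}
	0&=\re\,\langle U,\;P_C(V)N-P_C(VN)\rangle
	  =\kappa\,\re\big(\langle U,UN\rangle-\langle V,VN\rangle\big)\\
	 &=\kappa\,\re\,\tr(HN)=\kappa\sum_{i\leq k}|h_{ik}|^2 .
\end{align*}
As $H$ is Hermitian, $H=0$.
\end{proof}

If $\kappa=0$, then $\Delta_*=0$. Otherwise the lemma gives $\|UV^+x\|_2=\|VV^+x\|_2\leq\|x\|_2$ for all $x$, because $VV^+$ is an orthogonal projector. In both cases $\|\Delta_*\|_2\leq\kappa$.

\subsection{Eigenvalues of the Perturbed Polynomial}\label{sec:eigs}

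Linear independence gives $V^+V=I$, so by (\ref{eq:singular}),
\begin{equation}\label{eq:pair}
	(P+\Delta_*)_C(V)=\kappa U-\kappa\,UV^+V=0 .
\end{equation}
By Lemma~\ref{lem:divides}, $\chi_C$ divides $\det(P+\Delta_*)$. The $r$ roots of $\chi_C$ are the entries of $\mu_*\in\Set^r$, so $\Delta_*$ is admissible.

\subsection{Main Result}

Sections~\ref{sec:norm} and~\ref{sec:eigs}, together with (\ref{eq:lower}), yield
\[
	\tau_r(\Set)\leq\|\Delta_*\|_2\leq\kappa\leq\tau_r(\Set).
\]
This completes the proof of the theorem.

\begin{theorem}[\textbf{Karow and Mengi}]\label{thm:main}
Let $P$ be an $n\times n$ matrix polynomial, $\Set\subset\C$ a finite nonempty set, and $r$ a positive integer. Suppose that the multiplicity and linear independence assumptions hold at an optimal pair $(\mu_*,\Gamma_*)\in\Set^r\times\C^{r(r-1)/2}$. Then:
\begin{enumerate}
	\item[\bf (i)] $\displaystyle \tau_r(\Set)=\inf_{\mu\in\Set^r}\;\sup_{\Gamma\in\C^{r(r-1)/2}}\;\sigma_{-r}\big(\Q(\mu,\Gamma,P)\big)$.
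	\item[\bf (ii)] The matrix $\Delta_*$ in (\ref{eq:delta}) satisfies $\sum_{j=1}^s m_j(P+\Delta_*)\geq r$, and it has the least 2-norm among all matrices that do so.
\end{enumerate}
The inequality $\geq$ in {\bf (i)} holds without any of these assumptions, and whether or not an optimal pair exists.
\end{theorem}

\subsection{Comments on the Assumptions}\label{sec:comments}

\paragraph{The optimal pair.}
Both assumptions are conditions at a maximizer $\Gamma_*$, here as in \cite{KM}, so they presuppose that there is one. The pencil version \cite[Theorem 4.7]{KMNT} says this explicitly. For $r\leq n$, the appendix of \cite{KM} shows that a maximizer exists for generic $\mu$, and our appendix reproves this. Theorem~\ref{thm:main} applies to any optimal pair satisfying the two assumptions, generic or not.

In \cite[Section 3.3]{KM}, repeated and nongeneric $\mu$ are reached through continuity of $\kappa_r$. That step would need further justification, since $\kappa_r$ is not continuous in general. Take $P(\lambda)=\diag(\lambda^2-1,\,\lambda^2+5)$ and $r=2$. Lemma~\ref{lem:kernel} gives $\kappa_2(1,-1)=0$. But for $\mu=(1+\varepsilon,-1)$ and $\gamma_{21}=1/\varepsilon$, the matrix $\Q$ tends, as $\varepsilon\to0$, to
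\[
	\begin{bmatrix} P(1)&0\\ I&P(-1)\end{bmatrix},
\]
which has rank $3$. So $\kappa_2(1+\varepsilon,-1)$ stays away from $0$. Our proof has no such step.

\paragraph{The case $r>n$.}
The statement in \cite{KM} allows $r>n$ when the supremum is attained, and so does Theorem~\ref{thm:main}. An $n\times r$ matrix cannot have rank $r$ in that case, however. The theorem remains true if linear independence is replaced by the weaker condition that \emph{no eigenvector of $C$ lies in $\ker V$}, which does not force $r\leq n$.

Indeed, for $\kappa>0$, Lemma~\ref{lem:gram} gives $\ker U=\ker V$ and hence $UV^+V=U$. Thus (\ref{eq:pair}) still holds, as it does trivially for $\kappa=0$, and so (\ref{eq:factor}) holds for $\widetilde P:=P+\Delta_*$. Fix an eigenvalue $\lambda_0$ of $C$. By the weaker condition, there are constant matrices $W_1,W_2$ for which the second factor in
\[
	\begin{bmatrix}\widetilde P&-R\\0&I\end{bmatrix}
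	\begin{bmatrix}V&W_1\\ \lambda I-C&W_2\end{bmatrix}
	=
	\begin{bmatrix}0&\widetilde PW_1-RW_2\\ \lambda I-C&W_2\end{bmatrix}
\]
is invertible at $\lambda_0$. Taking determinants shows that $\det\widetilde P$ vanishes at $\lambda_0$ to at least the order of $\chi_C$. So $\Delta_*$ is again admissible.

\section{Concluding Remarks}

Under its original assumptions, the theorem of Karow and Mengi follows from the Smith form, a determinant identity and one derivative. Their divided difference formulas \cite[Theorem 3.3 and Corollary 3.4]{KM} spell out the blocks of $\Q$, and follow from Theorem~\ref{thm:main} as they do there. We have not addressed whether (\ref{eq:formula}) survives when the multiplicity assumption fails, when even the weaker condition on $V$ fails, or when no maximizer exists. Nor have we considered perturbations of the other coefficients.

\appendix

\section{Existence of a maximizer for generic $\mu$}

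The following is a condensed form of the argument in the appendix of \cite{KM}. Write
\[
	P[x,y]:=\sum_{j=1}^m\;\sum_{a+b=j-1}x^ay^bA_j
\]
for the first divided difference of $P$. If $m\geq1$ and $A_m$ is nonsingular, then $\det P[x,y]$ is a nonzero polynomial, since its coefficient of $x^{n(m-1)}$ is $\det A_m$. The hypothesis on $\mu$ below then holds generically.

\begin{theorem}
If $r\leq n$ and $P[\mu_k,\mu_l]$ is nonsingular for all $k<l$, then the supremum defining $\kappa_r(\mu)$ is attained.
\end{theorem}
\begin{proof}
We may assume $\kappa_r(\mu)>0$. Fix $0<c<\kappa_r(\mu)$. It suffices to show that the nonempty closed set $K:=\{\Gamma\mid\sigma_{-r}(\Q(\mu,\Gamma,P))\geq c\}$ is bounded.

Choose $0<\varepsilon<c$ so that all $B_i:=P(\mu_i)+\varepsilon I$ are nonsingular. The matrix $Z:=\Q(\mu,\Gamma,P)+\varepsilon I$ is block lower triangular with diagonal blocks $B_i$, and $\sigma_{-n}(Z)\geq\sigma_{-r}(Z)\geq c-\varepsilon$ on $K$. So the $n$th largest singular value of $Y:=Z^{-1}$ is at most $1/(c-\varepsilon)$ on $K$. The same bound therefore holds for the smallest singular value of each $n\times n$ block $Y_{lk}$.

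Call $l-k$ the order of $\gamma_{lk}$. For $l>k$, expanding the $(k,l)$ entry of $C(\mu,\Gamma)^j$ gives $Z_{lk}=\gamma_{lk}P[\mu_k,\mu_l]+\cdots$, where the dots stand for a polynomial in the entries of $\Gamma$ of order less than $l-k$. Forward substitution, $Y_{lk}=-B_l^{-1}\sum_{i=k}^{l-1}Z_{li}Y_{ik}$, then gives inductively
\[
	Y_{lk}=-\gamma_{lk}\,B_l^{-1}P[\mu_k,\mu_l]\,B_k^{-1}+\cdots .
\]
The coefficient of $\gamma_{lk}$ is a fixed nonsingular matrix. Hence, if the entries of lower order are bounded on $K$, so is $\gamma_{lk}$. Induction on the order finishes the proof.
\end{proof}

\end{document}
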